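# ON THE BEST HÖLDER EXPONENTS FOR LOCAL MINIMA AND LAGRANGE MULTIPLIERS UNDER CONE-CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\subset\mathbb R^m$, $m\ge3$, be a pointed closed convex cone with nonempty interior. Suppose that, in every $C^2$ program constrained by $S$ and satisfying the Mangasarian-Fromovitz condition, the variation of the Lagrange multipliers is at most a constant times the $\theta$-th power of the variation of the minimizer and the data. We prove that the exposed rays of the dual cone then form a set of Hausdorff dimension at most $(m-2)(1-\theta)/\theta$. We also prove that the suprema of such exponents for $S$ and for its dual have sum at most $1$, unless $S$ is polyhedral. For every $m\ge 3$ and every $\theta\in[1/2,1)$ we construct a cone for which both bounds are equalities. Under a second-order sufficient condition at all multipliers, these results yield sharp bounds for the Hölder exponent of the minimizers.

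AMS Subject Classification. Primary 90C31; secondary 52A20, 28A78.

*Key words.* cone-constraint, Hölder stability, Lagrange multiplier, error bound, Hausdorff dimension.

## 1. Introduction

Throughout, $S$ is a pointed closed convex cone in $\mathbb R^m$, $m\ge 3$, with nonempty interior, and $S^*$ is its dual cone. Given $C^2$ mappings $f,g,h$ from $\mathbb R^n\times\mathbb R^p$ into $\mathbb R$, $\mathbb R^m$, $\mathbb R^q$, consider the family of problems

$$(P_\alpha)\qquad\begin{cases}\text{minimize } f(x,\alpha),\\ \text{subject to}\\ \quad -g(x,\alpha)\in S,\\ \quad h(x,\alpha)=0.\end{cases}$$

Let $\bar x$ be a local minimizer of $(P_0)$ satisfying the Mangasarian-Fromovitz condition, with multiplier set $\Lambda$. Let $x_\alpha$ be a nearby local minimizer of $(P_\alpha)$, with a multiplier $(\lambda_\alpha,\mu_\alpha)$. Writing $d_\Lambda$ for the distance to $\Lambda$, we study the estimates

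$$d_\Lambda(\lambda_\alpha,\mu_\alpha)\le C(\|x_\alpha-\bar x\|+\|\alpha\|)^\theta \tag{1}$$

and, under a second-order sufficient condition,

$$\|x_\alpha-\bar x\|\le C\|\alpha\|^\gamma. \tag{2}$$

For $S=\mathbb R^m_+$ both hold with exponent $1$, by results of Robinson [12] and Bonnans [3]. Hoa and Luu [6, Theorem 3.1] state (1) with $\theta=1$ for every cone. They use it to obtain (2) with $\gamma=1$ when $g(x_\alpha,\alpha)=0$, an assumption that we do not make.

Their Theorem 3.1 is not correct as stated: step (15) of its proof treats a limit of feasible directions of $S^*$ as a feasible direction. For a counterexample, let $S=\{y:y_1\ge (y_2^2+y_3^2)^{1/2}\}$ and minimize $x_1+(1-\alpha)x_2+\frac12\|x\|^2$ subject to $(x_1,x_2,0)\in S$. For $0\le\alpha\le1$ the minimizer is $0$, and the multiplier $(1,1-\alpha,\sqrt{2\alpha-\alpha^2})$ lies at distance $\sqrt{2\alpha}$ from $\Lambda=\{(1,1,0)\}$.

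Such losses of exponent are well known. Example 4.54 of Bonnans-Shapiro [4] has $\gamma=2/3$. Conditions on an individual problem that restore Lipschitz estimates are given in [4], [5], [10], [11]. Exponents of the underlying error bounds have been computed for particular cones, such as the semidefinite cone [16] and the $p$-cones [9]. Closest to our question, Wang, Lourenço and Pong [17, Section 6.1] consider cones that satisfy an error bound with one fixed exponent for every supporting hyperplane. They note that symmetric cones have exponent $1/2$, and they relate exponent $1$ to polyhedrality.

We ask how far from polyhedral a cone can be if (1) or (2) holds, with a given exponent, for all problems over that cone. Let $\vartheta(S)$ be the supremum of the exponents $\theta\in(0,1]$ for which (1) always holds, with $\vartheta(S)=0$ if there is none. Let $D$ be the Hausdorff dimension of the set of exposed points of a compact base of $S^*$.

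Section 2 reduces both estimates to the geometry of $S$. In Section 3 we prove that

$$\vartheta(S)\le\frac{m-2}{m-2+D}, \tag{3}$$

with corresponding bounds for the exposed faces of every dimension, and that

$$\vartheta(S)+\vartheta(S^*)\le1\quad\text{if } S \text{ is not polyhedral}. \tag{4}$$

Section 4 gives, for every $m\ge3$ and $0<D\le m-2$, an explicit cone for which all these bounds are equalities. Thus the exponents $\theta=1/2$ and $\gamma=2/3$ of the Lorentz cone can be exceeded by nonpolyhedral cones, and (3) says exactly by how much. To our knowledge, (3), (4) and their sharpness are new.

## 2. Reduction to the Geometry of the Cone

The letter $C$ denotes a positive constant that may change from line to line. Fix $e\in\operatorname{int}S$ and put

$$K=\{\lambda\in S^*:\langle\lambda,e\rangle=1\}.$$

This is a compact convex set of dimension $m-1$. For $y\in S$ put

$$T_y=\operatorname{cl}(S+\mathbb Ry),\qquad F_y=S^*\cap y^\perp .$$

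The tangent cone $T_y$ and the face $F_y$ are dual to each other.

Write $G=(g,h)$, and use the subscript $0$ for the data at $\alpha=0$. A multiplier at a feasible point $x$ of $(P_\alpha)$ is a vector $\eta=(\lambda,\mu)\in S^*\times\mathbb R^q$ with

$$f'_x(x,\alpha)+G'_x(x,\alpha)^T\eta=0,\qquad\langle\lambda,g(x,\alpha)\rangle=0.$$

Let $H_\eta$ be the Hessian of $f_0+\langle\eta,G_0\rangle$ at $\bar x$.

**Definition 2.1.** The family $(P_\alpha)$ is *admissible* at $\bar x$ if $\bar x$ is a local minimizer of $(P_0)$, $h_0'(\bar x)$ is surjective, and some $d_0\in\ker h_0'(\bar x)$ satisfies $-g_0(\bar x)-g_0'(\bar x)d_0\in\operatorname{int}S$. It satisfies the *second-order condition* if $d^TH_\eta d>0$ for all $\eta\in\Lambda$ and all $d\ne0$ with

$$f_0'(\bar x)d=0,\qquad h_0'(\bar x)d=0,\qquad -g_0'(\bar x)d\in T_{-g_0(\bar x)}. \tag{5}$$

For an admissible family, $\Lambda$ is nonempty, convex and compact. Moreover, local minimizers $x_\alpha$ with $(x_\alpha,\alpha)$ near $(\bar x,0)$ have multipliers, and these are uniformly bounded (see [12] or [4, Theorem 3.9 and Proposition 4.43]). We also use Hoffman's bound [7]: the distance to the solution set of a consistent finite linear system is at most a constant times the violation of the system.

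**Definition 2.2.** We consider three properties of the cone $S$.

- $(M_\theta)$: Every admissible family satisfies (1) for all local minimizers with $(x_\alpha,\alpha)$ near $(\bar x,0)$ and all their multipliers.
- $(X_\gamma)$: Every admissible family with the second-order condition satisfies (2) for all local minimizers with $(x_\alpha,\alpha)$ near $(\bar x,0)$.
- $(E_\theta)$: For every linear map $A:\mathbb R^n\to\mathbb R^m$ whose range meets $\operatorname{int}S$, and every $c\in A^TS^*$, the set $\Gamma=\{\lambda\in S^*:A^T\lambda=c\}$ satisfies
$$d_\Gamma(\lambda)\le C\|A^T\lambda-c\|^\theta \tag{6}$$
for all $\lambda\in S^*$ with $\|A^T\lambda-c\|$ sufficiently small.

The constants and neighborhoods may depend on the family, or on $A$ and $c$. For $A$ as above, $\|\lambda\|\le C\|A^T\lambda\|$ on $S^*$. Hence $\Gamma$ is compact, and it is equivalent to require (6) on each bounded subset of $S^*$.

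The next theorem lets us treat (1) and (2) together. Its first two implications follow the classical arguments of [12] and [4, Section 4.4], with an exponent inserted.

**Theorem 2.1.** *Let $0<\theta\le1$ and $\gamma=1/(2-\theta)$. Then $(E_\theta)$, $(M_\theta)$ and $(X_\gamma)$ are equivalent.*

**Proof.** $(E_\theta)\Rightarrow(M_\theta)$. Put $r=\|x_\alpha-\bar x\|+\|\alpha\|$. Since the multipliers are bounded,

$$f_0'(\bar x)+g_0'(\bar x)^T\lambda_\alpha+h_0'(\bar x)^T\mu_\alpha=O(r),\qquad\langle\lambda_\alpha,g_0(\bar x)\rangle=O(r). \tag{7}$$

On $\ker h_0'(\bar x)\times\mathbb R$ define

$$A(d,t)=-g_0'(\bar x)d-tg_0(\bar x),\qquad\langle c,(d,t)\rangle=f_0'(\bar x)d.$$

The range of $A$ meets $\operatorname{int}S$, and $\Gamma$ is the set of first components of the elements of $\Lambda$. By (7), $A^T\lambda_\alpha-c=O(r)$. Hence some $(\hat\lambda,\hat\mu)\in\Lambda$ satisfies $\lambda_\alpha-\hat\lambda=O(r^\theta)$. Since $h_0'(\bar x)^T$ is injective, (7) also gives $\mu_\alpha-\hat\mu=O(r^\theta)$.

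$(M_\theta)\Rightarrow(X_\gamma)$. If (2) fails, there are local minimizers $x_k=\bar x+\xi_k$ of $(P_{\alpha_k})$ with

$$0<\rho_k=\|\xi_k\|\to0,\qquad\|\alpha_k\|=o(\rho_k^{2-\theta}).$$

In particular $\|\alpha_k\|=o(\rho_k)$. Let $\eta_k$ be a multiplier at $x_k$ and $\hat\eta_k$ its projection on $\Lambda$. Then $\eta_k-\hat\eta_k=O(\rho_k^\theta)$. Along a subsequence, $\xi_k/\rho_k\to d\ne0$ and $\eta_k\to\bar\eta\in\Lambda$.

Put $\Delta_k=G(x_k,\alpha_k)-G(\bar x,0)$. Feasibility, complementarity and Taylor's formula give

$$\langle\eta_k,\Delta_k\rangle\ge0\ge\langle\hat\eta_k,\Delta_k\rangle,\qquad\Delta_k=G_0'(\bar x)\xi_k+O(\rho_k^2+\|\alpha_k\|). \tag{8}$$

Dividing by $\rho_k$, we obtain $\langle\bar\eta,G_0'(\bar x)d\rangle=0$, so $f_0'(\bar x)d=0$. The other two relations in (5) follow from the feasibility of $x_k$.

Stationarity at $x_k$ and at $\bar x$ gives

$$H_{\bar\eta}\xi_k+G_0'(\bar x)^T(\eta_k-\hat\eta_k)=o(\rho_k).$$

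Taking the inner product with $\xi_k$ and using (8), we find

$$\xi_k^TH_{\bar\eta}\xi_k\le C\rho_k^\theta(\rho_k^2+\|\alpha_k\|)+o(\rho_k^2)=o(\rho_k^2).$$

Thus $d^TH_{\bar\eta}d\le0$, contrary to the second-order condition.

$(X_\gamma)\Rightarrow(E_\theta)$. Given $A$ and $c$, consider for $\alpha\in\mathbb R^m$ the problem

$$\text{minimize }\langle c,x\rangle+\tfrac12\|x\|^2\quad\text{subject to}\quad Ax+\alpha\in S.$$

This family is admissible at $0$ and satisfies the second-order condition. Its unique solution $x(\alpha)$ has a multiplier $\lambda(\alpha)\in S^*$, so that

$$x(\alpha)=A^T\lambda(\alpha)-c,\qquad\langle\lambda(\alpha),Ax(\alpha)+\alpha\rangle=0. \tag{9}$$

For a fixed $\nu\in\Gamma$ it follows that

$$\|x(\alpha)\|^2\le\langle\nu-\lambda(\alpha),\alpha\rangle\le C(1+\|x(\alpha)\|)\|\alpha\|.$$

Hence $x(\alpha)\to0$, and $(X_\gamma)$ gives $\|x(\alpha)\|\le C\|\alpha\|^\gamma$ for all small $\alpha$.

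Let $\lambda\in S^*\setminus\Gamma$, and let $\hat\lambda$ be its projection on $\Gamma$. Put $z=(\hat\lambda-\lambda)/d_\Gamma(\lambda)$ and

$$w(\varepsilon)=\min_{\nu\in S^*}\Big\{\frac{\|A^T\nu-c\|^2}{2\varepsilon}+\langle\nu-\hat\lambda,z\rangle\Big\}\le0 .$$

By (9) and feasibility, the minimum is attained at $\lambda(\varepsilon z)$. As $\varepsilon\to0$ these points are bounded and cluster in $\Gamma$, where $\langle\nu-\hat\lambda,z\rangle\ge0$. Hence $w(\varepsilon)\to0$. Testing $w(\varepsilon/2)$ with $\lambda(\varepsilon z)$ gives

$$w(\varepsilon/2)\le w(\varepsilon)+\frac{\|x(\varepsilon z)\|^2}{2\varepsilon}\le w(\varepsilon)+C\varepsilon^{2\gamma-1}.$$

Since $\gamma>1/2$, summation over $\varepsilon,\varepsilon/2,\dots$ yields $w(\varepsilon)\ge-C\varepsilon^{2\gamma-1}$ for small $\varepsilon$, uniformly in $\lambda$. Now test $w(\varepsilon)$ with $\nu=\lambda$. With $r=\|A^T\lambda-c\|$ we get

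$$d_\Gamma(\lambda)\le\frac{r^2}{2\varepsilon}+C\varepsilon^{2\gamma-1}.$$

The choice $\varepsilon=r^{2-\theta}$ gives (6). ∎

From now on, for $0<\theta<1$ we write

$$s=\frac{\theta}{1-\theta},\qquad\text{so that}\qquad s+1=\frac1{1-\theta}.$$

The next lemma is a form of the usual duality between growth and smoothness of power type.

**Lemma 2.1.** *Let $y\in S$ and $0<\theta<1$. The following are equivalent:*

(a) *$d_{F_y}(\lambda)\le C\langle\lambda,y\rangle^\theta$ for all $\lambda\in S^*$ with $\|\lambda\|\le1$;*

(b) *$d_S(y+z)\le C\|z\|^{s+1}$ for all $z\in T_y$.*

*If* (a) *holds with $\theta=1$, then $y+z\in S$ for all small $z\in T_y$.*

**Proof.** For a closed convex cone $Q$ we have

$$d_{Q^*}(v)=\max\{-\langle v,z\rangle:z\in Q,\ \|z\|\le1\}.$$

We use this with $Q=T_y$ and with $Q=S^*$. Let $\lambda\in S^*$, $\|\lambda\|\le1$, and put $t=\langle\lambda,y\rangle$.

If (a) holds and $z\in T_y$, then $-\langle\lambda,y+z\rangle\le-t+Ct^\theta\|z\|$. For $\theta<1$ the supremum of the right side over $t\ge0$ is a constant times $\|z\|^{s+1}$. For $\theta=1$ it is $0$ when $z$ is small.

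If (b) holds, $z\in T_y$ and $\|z\|\le1$, then $-\langle\lambda,z\rangle\le t/\tau+C\tau^s$ for every $\tau>0$. For $t>0$ take $\tau=t^{1-\theta}$. For $t=0$ there is nothing to prove. ∎

Since $d_S(y+z)\le\|z\|$, it is enough to check (b) for small $z$.

Suppose that $S$ has $(E_\theta)$ and that $y$ is a boundary point of $S$. Taking $A(x_1,x_2)=x_1e+x_2y$ and $c=(1,0)$ gives

$$d_{K\cap y^\perp}(\lambda)\le C_y\langle\lambda,y\rangle^\theta\qquad(\lambda\in K). \tag{10}$$

By homogeneity, (a) then holds at $y$. We shall also need a partial converse.

**Lemma 2.2.** *Let $0<\theta<1$. Suppose that each $y\in S$ satisfies one of the following conditions:*

(i) *$y+z\in S$ for all small $z\in T_y$;*

(ii) *$F_y$ is polyhedral, and the conditions of Lemma 2.1 hold at $y$.*

*Then $S$ has $(E_\theta)$.*

**Proof.** Given $A$ and $c$, choose $y=Ad$ in the relative interior of the convex cone

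$$W=\{Ad:Ad\in S,\ \langle c,d\rangle=0\}.$$

Let $\lambda\in S^*$ and $r=\|A^T\lambda-c\|\le1$. Then $\langle\lambda,y\rangle=\langle A^T\lambda-c,d\rangle\le r\|d\|$. In particular, $\Gamma\subset F_y$.

Condition (i) implies (b), so (a) holds at $y$ in both cases. Hence there is $\lambda'\in F_y$ with $\|\lambda-\lambda'\|\le Cr^\theta$. Its residual $r'=\|A^T\lambda'-c\|$ is at most $Cr^\theta$. It remains to show that $d_\Gamma(\lambda')\le Cr'$. In case (ii) this is Hoffman's bound.

In case (i) we claim that $c$ lies in the relative interior of $A^TF_y$. Otherwise, proper separation gives $d'$ such that $\langle c,d'\rangle=0$ and $\langle\cdot,Ad'\rangle$ is nonnegative and not identically zero on $F_y$. Then $Ad'\in T_y$, so $y+\varepsilon Ad'\in W$ for small $\varepsilon>0$. By the choice of $y$, also $y-\varepsilon Ad'\in W\subset S$ for small $\varepsilon>0$. This makes $\langle\cdot,Ad'\rangle$ nonpositive on $F_y$, a contradiction.

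By the claim, there are $\delta>0$ and a bounded subset of $F_y$ whose image under $A^T$ contains the closed $\delta$-ball about $c$ in the span of $A^TF_y$. If $r'>0$, choose $\nu$ in this subset with $A^T\nu=c-\delta(A^T\lambda'-c)/r'$. Then $(\delta\lambda'+r'\nu)/(\delta+r')$ belongs to $\Gamma$ and lies within $Cr'$ of $\lambda'$. ∎

## 3. Restrictions on the Exponents

For $0\le j\le m-2$, let $K_j$ be the union of the $j$-dimensional exposed faces of $K$. Thus $K_0$ represents the exposed rays of $S^*$, and $D=\dim_HK_0$, where $\dim_H$ denotes Hausdorff dimension.

We use the following consequence of a theorem of Anderson and Klee [1] (see also [14, Section 2.2]). For a convex body in $\mathbb R^k$, the unit vectors that expose a face of dimension at least $j$ form a set of Hausdorff dimension at most $k-1-j$. For $j=0$ this is trivial. The covering argument below is of the type used in Sard's theorem [13].

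**Theorem 3.1.** *Suppose that $S$ has $(M_\theta)$, where $0<\theta<1$. Then*

$$\dim_HK_j\le j+(m-2-j)\frac{1-\theta}{\theta}\qquad(0\le j\le m-2). \tag{11}$$

**Proof.** Let $\Sigma$ be the unit sphere of $e^\perp$. For $u\in\Sigma$, let $K(u)$ be the set of minimizers of $\langle\cdot,u\rangle$ on $K$. These sets are the proper exposed faces of $K$. The point

$$y=u-\big(\min_K\langle\cdot,u\rangle\big)e$$

lies on the boundary of $S$, and $K(u)=K\cap y^\perp$.

Let $u'\in\Sigma$ and $\lambda'\in K(u')$, and let $\lambda$ be the projection of $\lambda'$ on $K(u)$. Since $\langle\lambda'-\lambda,u'\rangle\le0$,

$$\langle\lambda',y\rangle=\langle\lambda'-\lambda,u\rangle\le\|\lambda'-\lambda\|\,\|u-u'\|.$$

By Theorem 2.1, inequality (10) holds. Inserting the last estimate in it, we obtain a constant $N_u$ such that

$$d_{K(u)}(\lambda')\le N_u\|u-u'\|^s\qquad(u'\in\Sigma,\ \lambda'\in K(u')). \tag{12}$$

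For a positive integer $N$ put

$$\Sigma_{j,N}=\{u\in\Sigma:\dim K(u)=j,\ N_u\le N\}.$$

This set has Hausdorff dimension at most $m-2-j$. Fix $\beta>m-2-j$. We can cover $\Sigma_{j,N}$ by balls with centers $u_i\in\Sigma_{j,N}$ and arbitrarily small radii $r_i$, in such a way that $\sum r_i^\beta\le1$.

By (12), all faces $K(u')$ with $u'$ in the $i$-th ball lie within $Nr_i^s$ of the $j$-dimensional set $K(u_i)$. Their union is therefore covered by at most $Cr_i^{-sj}$ balls of radius $(N+1)r_i^s$. The sum of the $(j+\beta/s)$-th powers of all these radii is at most

$$C\sum_i r_i^{-sj}\,r_i^{sj+\beta}\le C,$$

where $C$ does not depend on the cover. Hence the union of the faces $K(u)$, $u\in\Sigma_{j,N}$, has dimension at most $j+\beta/s$. Taking the union over $N$ and letting $\beta$ decrease to $m-2-j$ proves (11). ∎

**Corollary 3.1.** *If $S$ has $(M_\theta)$ with $0<\theta\le1$, or $(X_\gamma)$ with $1/2<\gamma\le1$, then, respectively,*

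$$\theta\le\frac{m-2}{m-2+D},\qquad\gamma\le\frac{m-2+D}{m-2+2D}. \tag{13}$$

**Proof.** Take $j=0$ in (11) and use Theorem 2.1. For $\theta=1$, apply (11) to all smaller exponents. ∎

**Remark 3.1.** The proof of Theorem 3.1 uses only (10), which is an error bound for supporting hyperplanes of the kind considered in [17]. Thus, if (11) is violated, then (1) already fails for a problem with two variables and one parameter:

$$\text{minimize }x_1+\alpha x_2+\tfrac12\|x\|^2\quad\text{subject to}\quad x_1e+x_2y\in S.$$

Indeed, for $\lambda\in K$ and $\alpha=\langle\lambda,y\rangle$, the minimizer is $0$ and $\lambda$ is a multiplier. At these parameter values $g(x_\alpha,\alpha)=0$, as is assumed in [6, Section 4].

The bound (13) says nothing when $D=0$. Our second restriction applies to every nonpolyhedral cone. It rests on a known characterization of polyhedrality (see Klee [8] and Shapiro-Nemirovski [15]), whose short proof we include.

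**Lemma 3.1.** *A closed convex cone $Q\subset\mathbb R^k$ is polyhedral if $Q+\mathbb Ry$ is closed for every $y\in Q$.*

**Proof.** We use induction on $k$, the case $k\le1$ being trivial. If $Q$ contains a line, we pass to the quotient by that line. Suppose then that $Q$ is pointed, and let $0\ne y\in Q$.

The closed cone $T=Q+\mathbb Ry$ contains a line. It also satisfies the hypothesis, because

$$T+\mathbb R(v+ty)=Q+\mathbb R(v+y)\qquad(v\in Q,\ t\in\mathbb R).$$

So $T$ is polyhedral. It has finitely many generators $v_i$, which we can scale so that $y+v_i\in Q$. By convexity, $Q$ coincides with $T$ near $y$.

Every $y'\in Q$ near $y$ therefore satisfies $y'\pm\varepsilon y\in Q$ for small $\varepsilon$. Hence some neighborhood of $y$ meets at most one extreme ray of $Q$. By compactness of the unit sphere, $Q$ has finitely many extreme rays. ∎

**Theorem 3.2.** *Let $S$ be nonpolyhedral. Then $S$ does not have $(M_1)$. If $S$ has $(M_\theta)$ and $S^*$ has $(M_{\theta'})$, where $\theta,\theta'\in(0,1]$, then*

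$$\theta+\theta'\le1.$$

**Proof.** By Lemma 3.1 there are $y\in S$ and $z\in T_y\setminus(S+\mathbb Ry)$. Necessarily $y$ is a nonzero boundary point, and

$$y+\tau z\notin S\qquad(\tau>0). \tag{14}$$

By (10) and the last assertion of Lemma 2.1, this excludes $(M_1)$. So $\theta<1$, and Lemma 2.1 gives points $y_\tau\in S$ with

$$\|y_\tau-y-\tau z\|\le C\tau^{s+1}.$$

Choose $e^*\in\operatorname{int}S^*$. Since $\langle e^*,y\rangle>0$, we may assume that a multiple of $y$ was added to $z$ at the outset so that $\langle e^*,z\rangle=0$. Let $A$ be the orthogonal projection onto $z^\perp$, and let $c=Ay$. The range of $A$ contains $e^*$. Hence property $(E_{\theta'})$ of the cone $S^*$ applies to

$$\Gamma=\{v\in S:Av=c\}=S\cap(y+\mathbb Rz).$$

By (14), $\Gamma\subset y-\mathbb R_+z$. Therefore, for small $\tau>0$,

$$\tau\|z\|-C\tau^{s+1}\le d_\Gamma(y_\tau)\le C\|Ay_\tau-c\|^{\theta'}\le C\tau^{(s+1)\theta'}.$$

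Letting $\tau\to0$ gives $(s+1)\theta'\le1$, that is, $\theta'\le1-\theta$. ∎

This proves (4). The first assertion of the theorem is essentially known in the language of error bounds [17]. Together with Hoffman's bound, it shows that [6, Theorem 3.1] is valid for $S$ exactly when $S$ is polyhedral.

**Corollary 3.2.** *Let $S$ be nonpolyhedral, and suppose that one of the following holds:*

(i) *the facets of $K$ do not cover almost all of its relative boundary;*

(ii) *$S$ is linearly isomorphic to $S^*$;*

(iii) *$S$ is semialgebraic.*

*Then $(M_\theta)$ fails for every $\theta>1/2$, and $(X_\gamma)$ fails for every $\gamma>2/3$.*

**Proof.** By Theorem 2.1 it suffices to exclude $(M_\theta)$ for $1/2<\theta<1$, that is, for $s>1$. Suppose that it holds.

In case (i), (11) gives $\dim_HK_j<m-2$ for $j<m-2$. Every relative boundary point of $K$ lies in some $K_j$, so this is a contradiction.

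In case (ii), $S^*$ also has $(M_\theta)$, contrary to Theorem 3.2.

In case (iii), take $y$ and $z$ as in (14). The function $\sigma(v)=\min\{r:v+re\in S\}$ is convex, Lipschitz and semialgebraic, and $S=\{\sigma\le0\}$. The function $\phi(t)=\sigma(y+tz)$ is positive for $t>0$ and is $o(t)$ as $t\downarrow0$. It is thus $C^2$, and not affine, on some interval $(0,\delta)$. Choose $t_0$ there with $\phi''(t_0)>0$, and put

$$y_0=y+t_0z+\phi(t_0)e,\qquad z_0=z+\phi'(t_0)e.$$

Then $y_0$ is a boundary point of $S$ and $z_0\in T_{y_0}$. Moreover,

$$C\,d_S(y_0+\tau z_0)\ge\sigma(y_0+\tau z_0)=\tfrac12\phi''(t_0)\tau^2+o(\tau^2).$$

This contradicts Lemma 2.1(b), since $s+1>2$. ∎

The Lorentz cone has $(M_{1/2})$ and $(X_{2/3})$, by Lemma 2.2 and Theorem 2.1. Hence the thresholds in Corollary 3.2 cannot be lowered.

## 4. Cones Attaining the Bounds

Fix $\theta\in[1/2,1)$, so that $s\ge1$. We first construct a convex function of one variable whose corners accumulate on a Cantor set. Assigning powers of lengths to the gaps of such a set is a classical device for producing large sets of critical values; see Bates-Norton [2]. Here the corners are placed so as to give estimates from both above and below at every point of the set.

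Start from $[0,1]$. At stage $k=1,2,\dots$, delete from each remaining interval the concentric open interval of relative length $(k+1)^{-2}$. After stage $k$ there remain $2^k$ intervals of length $2^{-k}(k+2)/(2k+2)$. The limit set $Z$ therefore has Lebesgue measure $1/2$. The length $\beta_k$ of a gap created at stage $k$ decreases with $k$, and

$$2^{-k}(k+1)^{-2}\le\beta_k\le2^{-k-1}. \tag{15}$$

Put

$$B=\{\tau\in\mathbb R:d_Z(\tau)=2^{-i}\text{ for some integer }i\ge1\},\qquad w_\tau=d_Z(\tau)^s,$$

and

$$\chi(t)=\sum_{\tau\in B}w_\tau|t-\tau|.$$

The set $B$ is countable and bounded, and its accumulation points lie in $Z$.

**Lemma 4.1.** *The function $\chi$ is finite and convex. Near each point outside $Z$ it is a maximum of two affine functions. It is differentiable at every point of $Z$. For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for $t,t'\in Z$ and $|\delta|\le1$,*

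$$c_\varepsilon|\delta|^{s+1+\varepsilon}\le\chi(t+\delta)-\chi(t)-\chi'(t)\delta\le16|\delta|^{s+1}, \tag{16}$$

$$|\chi'(t')-\chi'(t)|\ge c_\varepsilon|t'-t|^{s+\varepsilon}. \tag{17}$$

**Proof.** To each $\tau\in B$ attach the open interval of length $d_Z(\tau)/2$ that starts at $\tau$ and runs toward a nearest point of $Z$. These intervals are pairwise disjoint. If $t\in Z$ and $|\tau-t|\le\delta$, then $d_Z(\tau)\le\delta$, and the attached interval lies in $[t-2\delta,t+2\delta]$. Hence, for all $\delta>0$,

$$\sum_{|\tau-t|\le\delta}w_\tau\le\delta^{s-1}\sum_{|\tau-t|\le\delta}d_Z(\tau)\le8\delta^s. \tag{18}$$

In particular $\sum w_\tau<\infty$, so $\chi$ is finite and convex. A point outside $Z$ has a neighborhood containing at most one point of $B$, which gives the stated local form.

For $t\in Z$ we have $t\notin B$, and termwise differentiation gives $\chi'(t)=\sum w_\tau\operatorname{sign}(t-\tau)$. Consequently,

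$$\chi(t+\delta)-\chi(t)-\chi'(t)\delta=2\sum_{\tau\text{ between }t\text{ and }t+\delta}w_\tau|t+\delta-\tau|. \tag{19}$$

The upper bound in (16) follows from (18) and (19).

For the lower bounds, by symmetry let $0<\delta\le1$. Choose $k$ with $2^{-k}\le\delta/4<2^{1-k}$. Let $b$ be the right endpoint of the interval that contains $t$ after stage $k$. Then $t\le b\le t+\delta/4$, and the component of $\mathbb R\setminus Z$ beginning at $b$ has length at least $\beta_k$.

Choose $i$ with $\beta_k/4<2^{-i}\le\beta_k/2$. The point $\tau=b+2^{-i}$ belongs to $B\cap(t,t+\delta/2)$, and by (15),

$$w_\tau\ge(\beta_k/4)^s\ge c_\varepsilon\delta^{s+\varepsilon}.$$

This single term in (19) gives the lower bound in (16). Taking $\delta=t'-t$, the same term in the formula for $\chi'$ gives (17). ∎

Define norms on $\mathbb R^2$ and on $\mathbb R\times\mathbb R^{m-2}$ by

$$N(a,b)=\sum_{\tau\in B}w_\tau|b-\tau a|,\qquad\Phi(a,b_1,\dots,b_{m-2})=\sum_{i=1}^{m-2}N(a,b_i).$$

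Our cone is

$$S_\theta=\{(r,a,b)\in\mathbb R\times\mathbb R\times\mathbb R^{m-2}:r\ge\Phi(a,b)\}.$$

As the epigraph of a norm, it is closed, convex and pointed, and $e=(1,0,0)$ is an interior point.

**Theorem 4.1.** *Let $m\ge3$ and $1/2\le\theta<1$. Then:*

(i) *$S_\theta$ has $(M_\theta)$ and $(X_{1/(2-\theta)})$;*

(ii) *$S_\theta^*$ has $(M_{\theta'})$ for every $\theta'\in(0,1-\theta)$;*

(iii) *for $S=S_\theta$, equality holds in* (11) *for every $j$.*

*In particular, $S_\theta$ is nonpolyhedral, $\vartheta(S_\theta)=\theta$ and $\vartheta(S_\theta^*)=1-\theta$.*

**Proof.** Call $(a_0,b_0)\in\mathbb R^2$ a *Cantor point* if $a_0\ne0$ and $t=b_0/a_0\in Z$. For $a\ne0$ we have $N(a,b)=|a|\chi(b/a)$. Hence $N$ is differentiable at a Cantor point, and its derivative $\varphi$ there satisfies, near that point,

$$N(a,b)-\varphi(a,b)=|a|\big[\chi(b/a)-\chi(t)-\chi'(t)(b/a-t)\big]. \tag{20}$$

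Near any other nonzero point, $N$ is a maximum of two linear functions. Near $(0,b_0)$ with $b_0\ne0$ it is linear, because $B$ is bounded.

(i) We verify the hypothesis of Lemma 2.2 and then apply Theorem 2.1. Interior points satisfy condition (i) of that lemma. Let $y=(\Phi(v),v)$ be a boundary point, where $v=(a,b)$. The cone $T_y$ is the epigraph of the directional derivative $\Phi'(v;\cdot)$. So, for $z=(\rho,\xi)\in T_y$,

$$d_{S_\theta}(y+z)\le\Phi(v+\xi)-\Phi(v)-\Phi'(v;\xi). \tag{21}$$

Suppose first that $a=0$. A summand of $\Phi$ with $b_i\ne0$ is linear near $v$. A summand with $b_i=0$ is positively homogeneous in the increment $\xi$. Thus the right side of (21) vanishes for small $\xi$, and condition (i) of Lemma 2.2 holds.

Suppose next that $a\ne0$. The directional derivative of each summand is then a maximum of two linear functions. Hence $T_y$ and $F_y$ are polyhedral. For small $\xi$, only the summands at Cantor points contribute to the right side of (21). By (20) and (16), their contribution is $O(\|\xi\|^{s+1})$. Thus condition (ii) of Lemma 2.2 holds.

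(ii) We first prove a planar estimate. Let $\varphi$ be a linear function on $\mathbb R^2$ with $\varphi\le N$. The set $Q_\varphi=\{N=\varphi\}$ is a closed convex cone in the plane, hence polyhedral. We claim that, on bounded sets,

$$d_{Q_\varphi}(v)\le C\,(N(v)-\varphi(v))^{\theta'}. \tag{22}$$

By homogeneity and compactness, it suffices to prove this near each unit vector $v_0$. There are three cases.

- If $v_0\notin Q_\varphi$, then $N-\varphi$ is bounded away from zero near $v_0$.
- If $v_0\in Q_\varphi$ is not a Cantor point, then near $v_0$ the function $N-\varphi$ is linear on each side of the ray through $v_0$. On each side it is either zero or a positive multiple of the distance to that ray. So (22) holds there even with exponent $1$.
- If $v_0\in Q_\varphi$ is a Cantor point with slope $t$, then $\varphi$ is the derivative of $N$ at $v_0$. Near $v_0$ we have $d_{Q_\varphi}(a,b)\le C|b/a-t|$. Since $1/\theta'>s+1$, (22) follows from (20) and the lower bound in (16).

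We now apply Lemma 2.2 to the cone $S_\theta^*$. The origin satisfies its condition (i). Any other point is, up to a positive factor, $\lambda=(1,-\ell)$, where $\ell$ is linear and $\ell\le\Phi$. By the sum rule for subdifferentials, $\ell(a,b)=\sum_i\varphi_i(a,b_i)$ with linear functions $\varphi_i\le N$. For $y=(r,a,b)\in S_\theta$,

$$\langle\lambda,y\rangle=r-\ell(a,b)=\big(r-\Phi(a,b)\big)+\sum_i(N-\varphi_i)(a,b_i),$$

and every term on the right is nonnegative. Therefore

$$S_\theta\cap\lambda^\perp=\{(r,a,b):r=\ell(a,b),\ (a,b_i)\in Q_{\varphi_i}\text{ for all }i\},$$

which is polyhedral. Hoffman's bound and (22) give

$$d_{S_\theta\cap\lambda^\perp}(y)\le C\langle\lambda,y\rangle^{\theta'}\qquad(y\in S_\theta,\ \|y\|\le1).$$

This is condition (ii) of Lemma 2.2 for the cone $S_\theta^*$. Theorem 2.1 now gives $(M_{\theta'})$.

(iii) The base $K$ is isometric to $\partial\Phi(0)$, whose proper exposed faces are the sets $\partial\Phi(v)$ with $v\ne0$. Fix $\tau\in B$. The subdifferential $I=\partial\chi(\tau)$ is an interval of positive length. Let

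$$b\in\{\tau\}^j\times Z^{m-2-j}.$$

Deleting the first coordinate maps $\partial\Phi(1,b)$ onto $\prod_i\partial\chi(b_i)$. This map is injective on $\partial\Phi(1,b)$, since each of its elements $\ell$ satisfies $\ell(1,b)=\Phi(1,b)$. Thus $\partial\Phi(1,b)$ has dimension $j$. It follows that a Lipschitz image of $K_j$ contains

$$I^j\times\chi'(Z)^{m-2-j}.$$

By (17), the coordinatewise inverse of $\chi'$ maps $\chi'(Z)^{m-2-j}$ onto $Z^{m-2-j}$ and is Hölder continuous with exponent $1/(s+\varepsilon)$. Since $Z$ has positive measure,

$$\dim_H\chi'(Z)^{m-2-j}\ge\frac{m-2-j}{s+\varepsilon}.$$

Taking the product with $I^j$ adds $j$ to the dimension. Letting $\varepsilon\to0$ gives the reverse of (11). By (i) and Theorem 3.1, equality holds.

Finally, $\dim_HK_0>0$, so $S_\theta$ is not polyhedral. The values of $\vartheta(S_\theta)$ and $\vartheta(S_\theta^*)$ follow from (i), (ii) and Theorem 3.2. ∎

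**Corollary 4.1.** *Let $m\ge3$ and $0<D\le m-2$. Among the pointed closed convex cones $S\subset\mathbb R^m$ with nonempty interior and $\dim_HK_0=D$, the largest exponents for which $(M_\theta)$ and $(X_\gamma)$ can hold are exactly*

$$\theta=\frac{m-2}{m-2+D},\qquad\gamma=\frac{m-2+D}{m-2+2D}.$$

**Proof.** Corollary 3.1 gives the upper bounds. For this value of $\theta$, the cone $S_\theta$ has $\dim_HK_0=D$ and attains both. ∎

**Remark 4.1.** The case $\vartheta(S)=1$ of (4) also occurs. Use the weights $w_\tau=\exp(-1/d_Z(\tau))$. The upper bound in (16) then holds for every $s\ge1$, with a constant depending on $s$. The proof of Theorem 4.1(i) uses no lower bound, so the resulting cone has $(M_\theta)$ and $(X_\gamma)$ for all $\theta,\gamma<1$. It is not polyhedral, since $\chi$ has infinitely many corners. By Theorem 3.2 it fails $(M_1)$, and its dual cone has $(M_{\theta'})$ for no $\theta'>0$.

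## References

[1] R. D. Anderson and V. L. Klee, *Convex functions and upper semi-continuous collections*, Duke Math. J., 19 (1952), 349-357.

[2] S. M. Bates and A. Norton, *On sets of critical values in the real line*, Duke Math. J., 83 (1996), 399-413.

[3] J. F. Bonnans, *On the stability of solutions in nonlinear programming*, Optimization, 21 (1990), 365-370.

[4] J. F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

[5] C. Ding, D. Sun and L. Zhang, *Characterization of the robust isolated calmness for a class of conic programming problems*, SIAM J. Optim., 27 (2017), 67-90.

[6] D. Hoa and D. V. Luu, *On the stability of local minima in mathematical programming involving cone-constraints*, Soochow J. Math., 31 (2005), 273-289.

[7] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), 263-265.

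[8] V. Klee, *Some characterizations of convex polyhedra*, Acta Math., 102 (1959), 79-107.

[9] S. B. Lindstrom, B. F. Lourenço and T. K. Pong, *Optimal error bounds in the absence of constraint qualifications with applications to the p-cones and beyond*, arXiv:2109.11729.

[10] Y. Liu and S. Pan, *Strong calmness of perturbed KKT system for a class of conic programming with degenerate solutions*, arXiv:1802.01277.

[11] B. S. Mordukhovich and M. E. Sarabi, *Criticality of Lagrange multipliers in variational systems*, SIAM J. Optim., 29 (2019), 1524-1557.

[12] S. M. Robinson, *Generalized equations and their solutions, Part II: Applications to nonlinear programming*, Math. Programming Study, 19 (1982), 200-221.

[13] A. Sard, *The measure of the critical values of differentiable maps*, Bull. Amer. Math. Soc., 48 (1942), 883-890.

[14] R. Schneider, Convex Bodies: The Brunn-Minkowski Theory, 2nd ed., Cambridge University Press, Cambridge, 2014.

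[15] A. Shapiro and A. Nemirovski, *Duality of linear conic problems*, preprint, 2003.

[16] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000), 1228-1248.

[17] X. Wang, B. F. Lourenço and T. K. Pong, *Error bounds for perspective cones of a class of nonnegative Legendre functions*, arXiv:2509.26289.
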